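# A short proof of the convergence theorem for kernel double sliced inverse regression with survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** RDSIR, a reproducing kernel version of double sliced inverse regression, was proposed by Cui, Xu and Wu for nonlinear dimension reduction of censored data. Their main theorem bounds the Hilbert–Schmidt error of a regularized inverse regression operator. We give a short proof of it, including the rates for the preliminary directions and for the censoring weights. One resolvent identity handles both eigenvalue problems, and one inequality for quotients handles the weights. The regularity conditions left implicit in the original are made explicit. For the same estimator and the same exponent $\kappa$, the stochastic error improves from $1/(\tau n^\kappa)$ to $1/(\sqrt\tau\,n^\kappa)$ as the regularization parameter $\tau$ tends to zero. The rate for the directions improves from $n^{-\kappa/2}$ to $n^{-2\kappa/3}$.

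## 1 Introduction

Sufficient dimension reduction replaces a long covariate vector by a few functions of it that retain its information about the response. Sliced inverse regression (SIR), due to Li [8], finds linear such functions from the covariate means within slices of the response. Kernel SIR [11] finds nonlinear ones by working in a reproducing kernel Hilbert space. Wu, Liang and Mukherjee [12] proved the consistency of its regularized form. Choi, Tang and Li [1] recently sharpened the rate of the related generalized SIR. These results concern fully observed responses.

For survival data, censoring hides the slice to which a lifetime belongs. Li, Wang and Chen [9] first reduce the dimension by slicing on the observed time and the censoring indicator. They then share each censored observation among the slices with kernel-estimated weights. Lopez, Patilea and Van Keilegom [10] study related weights for a finite-dimensional index estimated at the root-$n$ rate. Cui, Xu and Wu [2] combined [9] and [12] into RDSIR. Theirs is the only proof of its convergence that we know.

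That proof linearizes two nested kernel estimators and computes the variances of the resulting multiple sums, partly by reference to [9]. It then inserts the preliminary directions, whose rate is quoted from [12], and repeats the argument for the coordinates of the feature map. Finally it splits the operator error into four terms by way of an uncensored sample.

In this paper we remove the linearization, those variance calculations, the coordinatewise argument and the uncensored sample. The linearization serves to obtain a root-$n$ rate, which is lost as soon as the preliminary directions are inserted. The theorem needs only a rate slower than $n^{-1/4}$, and each weight attains that rate on its own. The triangle inequality then passes from the weights to the slice means. The operator error comes from one identity, which also gives the rate of the preliminary directions. We use no lemma from [2], [9] or [12]. The only result quoted is the stability of isolated eigenvalues [7].

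The individual tools are known. Lemma 1 is the identity of [9], a conditional form of Efron's redistribution of censored mass [4]. The regularization bias is bounded as in [2, 12]. Treating the numerator and denominator of a kernel estimator separately is standard; see [3]. The imaginary shift in Lemma 2 is an old device for ill-conditioned equations [6], and the exponent $2/3$ is familiar from Tikhonov regularization [5].

Section 2 recalls the estimator and Section 3 states the results. Section 4 shows that the assumptions printed in [2] need supplementing, and treats a truncated estimator that needs no condition on small densities. Section 5 concludes, and the proofs are in the appendix.

Throughout, $(x\otimes y)z=\langle y,z\rangle x$ and $x^{\otimes2}=x\otimes x$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. An $O_p$ or $o_p$ statement about an estimator includes the claim that it is defined with probability tending to one.

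## 2 Nonlinear dimension reduction for censored lifetimes

### 2.1 The model setup

Let $T$ be a lifetime, $C$ a censoring time and $X$ a covariate vector. We observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. Let $\phi$ be the feature map of a reproducing kernel, with values in a real separable Hilbert space, and write $\phi_i=\phi(X_i)$.

In the model of [2], $T$ and $C$ are independent given $X$, and their conditional laws depend on $X$ only through
$$Z=\big(\langle\beta_{J1},\phi(X)\rangle,\dots,\langle\beta_{Jm},\phi(X)\rangle\big).$$
The unit vectors $\beta_{Jk}$ form a basis of the joint dimension reduction space. As in [2], $Z$ has a density $f$ and the conditional law of $T$ is continuous.

Put $\mu=E\phi(X)$ and $\Sigma=\operatorname{Cov}\phi(X)=\sum_k\nu_k\psi_k^{\otimes2}$, with $\nu_1\ge\nu_2\ge\dots>0$. The centered features lie almost surely in the closed span of the orthonormal vectors $\psi_k$. All operators act on this space, so $\Sigma$ is injective. Let $\Psi_N$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_N$, and let $\Psi_N^\perp=I-\Psi_N$.

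### 2.2 Estimating the central subspace

Fix $0=t_1<\dots<t_L<t_{L+1}=\infty$ and $D_\ell=[t_\ell,t_{\ell+1})$. With $p_\ell=P(T\in D_\ell)>0$ and $\eta_\ell=E\{\phi(X)I(T\in D_\ell)\}$, the covariance of the slice means is
$$\Gamma=\sum_{\ell=1}^Lp_\ell\,(\eta_\ell/p_\ell-\mu)^{\otimes2}.\tag{1}$$
Write its spectral decomposition as $\sum_{j=1}^{d_\Gamma}\zeta_j\varphi_j^{\otimes2}$, with $\zeta_j>0$. The theorem presupposes that $\tilde\varphi_j=\Sigma^{-1}\varphi_j$ exists. In [2] this comes from the linear design condition, which we do not otherwise need.

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of the $\phi_i$. Define $\hat\Gamma$ by (1), using $\hat\mu$ and the estimators $\hat p_\ell,\hat\eta_\ell$ given below. The target and its estimator are
$$\Xi=\Sigma^{-1}\Gamma=\sum_j\zeta_j\,\tilde\varphi_j\otimes\varphi_j,\qquad \hat\Xi=(\hat\Sigma^2+\tau I)^{-1}\hat\Sigma\hat\Gamma.\tag{2}$$
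The estimated directions are the leading eigenvectors of $\hat\Xi$, which [2] computes in Gram matrix coordinates.

### 2.3 Double slicing

Slice the range of $Y$ separately for $\Delta=0$ and $\Delta=1$, into finitely many cells of positive probability. Define $\Gamma_J$ by (1) with these cells in place of the events $\{T\in D_\ell\}$. The cells are observable, so $\Gamma_J$ has an ordinary sample version $\hat\Gamma_J$.

Let $\hat\beta_{J1},\dots,\hat\beta_{Jm}$ be the leading unit eigenvectors of $(\hat\Sigma^2+sI)^{-1}\hat\Sigma\hat\Gamma_J$, with the sign convention $\langle\hat\beta_{Jk},\beta_{Jk}\rangle\ge0$. Put $\hat Z_i=(\langle\hat\beta_{Jk},\phi_i\rangle)_{k\le m}$. For a smoothing kernel $K_m$ on $\mathbb R^m$ and a bandwidth $h$, let
$$e_{ij}=h^{-m}K_m\{(Z_j-Z_i)/h\},\qquad \hat e_{ij}=h^{-m}K_m\{(\hat Z_j-\hat Z_i)/h\}.$$

Let $S(y|Z)=P(Y>y\mid Z)$ and $G=P(Y\ge t_L\mid Z)$. For $t\in\{t_2,\dots,t_L\}$, put
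$$\Lambda(y,t|Z)=E\left\{\frac{I(y<Y<t,\ \Delta=1)}{S(Y|Z)}\,\middle|\,Z\right\}.$$
We abbreviate $f_i=f(Z_i)$, $S_i=S(Y_i|Z_i)$, $\Lambda_i=\Lambda(Y_i,t|Z_i)$ and $I_{ij}=I(Y_i<Y_j<t,\ \Delta_j=1)$. The kernel estimators of [2] are
$$\hat f_i=\frac1n\sum_j\hat e_{ij},\qquad \hat r_i=\frac1n\sum_jI(Y_j>Y_i)\hat e_{ij},\qquad \hat S_i=\frac{\hat r_i}{\hat f_i},$$
$$\hat g_i=\frac1n\sum_{j:\,I_{ij}=1}\frac{\hat e_{ij}}{\hat S_j},\qquad \hat\Lambda_i=\frac{\hat g_i}{\hat f_i}.$$
The unobserved indicator $I(T_i\ge t)$ is replaced by
$$\hat W_i(t)=I(Y_i\ge t)+I(Y_i<t,\ \Delta_i=0)\exp(-\hat\Lambda_i).\tag{3}$$
(The minus sign is missing from equation (28) of [2], but is present in the proofs there.) With $\hat W_i(0)=1$ and $\hat W_i(\infty)=0$, set
$$(\hat p_\ell,\hat\eta_\ell)=\frac1n\sum_i(1,\phi_i)\{\hat W_i(t_\ell)-\hat W_i(t_{\ell+1})\}.\tag{4}$$

## 3 Theoretical results

### 3.1 Justification of the weights and of the regularization

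Let $W_i(t)$ be (3) with $\Lambda_i$ in place of $\hat\Lambda_i$.

**Lemma 1.** *If $G>0$ almost surely, then $0\le\Lambda_i\le\log(1/G_i)$ and $W_i(t)=P(T_i\ge t\mid X_i,Y_i,\Delta_i)$.*

Appendix A contains the proof. The next lemma is deterministic. Put
$$B_N(\tau)=\sum_{j=1}^{d_\Gamma}\zeta_j\left(\frac{\tau}{\nu_N^2}\|\Psi_N\tilde\varphi_j\|+\|\Psi_N^\perp\tilde\varphi_j\|\right).$$

**Lemma 2.** *Let $\Gamma,\hat\Gamma,\hat\Sigma$ be any nonnegative self-adjoint operators of finite rank, with $\operatorname{ran}\Gamma\subset\operatorname{ran}\Sigma$. Define $\Xi$ and $\hat\Xi$ by (2).*

*(a) For all $\tau>0$ and $N\ge1$,*
$$\|\hat\Xi-\Xi\|_{HS}\le\frac{\|\hat\Gamma-\Gamma\|_{HS}+\|\hat\Sigma-\Sigma\|\,\|\Xi\|_{HS}}{\sqrt\tau}+B_N(\tau).$$

*(b) The nonzero eigenvalues of $\Xi$ are $\lambda_1\ge\dots\ge\lambda_{d_\Gamma}>0$. Let $j\le d_\Gamma$ and let $\|\hat\Xi-\Xi\|$ be small enough. Then every unit eigenvector of $\hat\Xi$ for its $j$th largest eigenvalue is within $c\|\hat\Xi-\Xi\|$ of a unit eigenvector of $\Xi$ for $\lambda_j$. The constant $c$ and the smallness threshold depend only on $\Xi$.*

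Appendix B contains the proof.

### 3.2 Asymptotic properties

Three kernel averages occur in the estimator. Their coefficients $a_{ij}$ and targets $\alpha_i$ are
$$(a_{ij},\alpha_i)=(1,\ f_i),\qquad \big(I(Y_j>Y_i),\ f_iS_i\big),\qquad \big(I_{ij}/S_j,\ f_i\Lambda_i\big).\tag{5}$$
Our hypotheses are as follows.

**(H1)** $K_m$ is bounded and Lipschitz, and $h\asymp n^{-1/(2d)}$, where $d>(m+1)/b$ and $0<b\le1/4$. We put $\kappa=b-(m+1)/d\in(0,1/4)$.

**(H2)** For each $t\in\{t_2,\dots,t_L\}$ and each pair in (5), with $j\ne i$,
$$\max_{i:\,Y_i<t}\big|E(a_{ij}e_{ij}\mid Z_i,Y_i)-\alpha_i\big|=O_p(n^{-1/4}).$$

**(H3)** $s\sqrt n\to\infty$ and $s=O(n^{-b})$. The operator $\Gamma_J$ has rank $m$, and $\Gamma_J\beta_{Jk}=\lambda_{Jk}\Sigma\beta_{Jk}$ with $\lambda_{J1}>\dots>\lambda_{Jm}>0$. The $\beta_{Jk}$ lie in the span of $\psi_1,\dots,\psi_{N_0}$ for some $N_0$.

**(H4)** $EV^{1/\kappa}<\infty$, where
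$$V=\frac{1+\|\phi(X)\|}{G^2}\left(1+\frac{I(Y<t_L)}{f(Z)}\right).$$

These correspond to assumptions (A1)–(A8) of [2], and to what the proof there uses without listing, in the following way.

- (H1) has the bandwidth and the exponent $\kappa$ of [2], with $d$ as in (A6). Proposition C.2 of [2] treats $K_m$ and its gradient as bounded.
- (H2) is (A1), (A3) and (A5), with $n^{-1/2}$ relaxed to $n^{-1/4}$. The maximum is implicit in [2], where these errors are taken outside sums over the sample. We do not need (A2) or (A4).
- (H3) is (A7) and (A8), with the meaning of $b$ spelled out. In [2], $n^{-b}$ is the rate of each preliminary direction. This presupposes that the directions are individually identified, and that their bias, of order $s$, is $O(n^{-b})$.
- (H4) is not listed in [2]. Propositions C.1 and C.2 there treat $1/f_i$, $1/S_i$ and $n^b(\hat Z_i-Z_i)$ as uniformly bounded in probability. If the features are bounded, and $1/f(Z)$ and $1/S(Y|Z)$ are bounded on $\{Y<t_L\}$, then $V$ is bounded. We ask only for a moment. Example 2 shows that such a condition cannot simply be omitted.

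**Lemma 3.** *Under (H1)–(H4), $|\hat p_\ell-p_\ell|+\|\hat\eta_\ell-\eta_\ell\|=O_p(n^{-\kappa})$ for every $\ell$.*

This is the counterpart of Lemma 4 of [2], where most of the original work lies. It is proved in Appendix C. We can now state the main theorem.

**Theorem 1.** *Under (H1)–(H4), for every $N\ge1$ and every sequence $\tau=\tau(n)>0$,*
$$\big\|(\hat\Sigma^2+\tau I)^{-1}\hat\Sigma\hat\Gamma-\Sigma^{-1}\Gamma\big\|_{HS}\le O_p\!\left(\frac1{n^\kappa\max(\tau,\sqrt\tau)}\right)+B_N(\tau).\tag{6}$$
*If $\tau\to0$ and $\tau n^{2\kappa}\to\infty$, the left side is $o_p(1)$.*

Theorem 1 of [2] has the stochastic term $O_p(1/(\tau n^\kappa))$ and requires $\tau n^\kappa\to\infty$, so it follows. Two points in its printed statement must be read as we have read them.

First, $\Gamma$ and $\Gamma_J$ are the sliced operators. The slices are fixed, so $\hat\Gamma$ converges to (1), which in general differs from $\operatorname{Cov}E\{\phi(X)|T\}$.

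Second, the factors $\zeta_j$ in $B_N$ appear in Appendix D of [2] but not in the displayed theorem. They may be dropped when $\zeta_j\le1$, as for the Gaussian reproducing kernel, but not in general. In dimension one with $\tau$ fixed, the left side of (6) tends to $\zeta_1\tau/\{\nu_1(\nu_1^2+\tau)\}$. This exceeds $\tau/\nu_1^3$ when $\zeta_1>1+\tau/\nu_1^2$.

For $j\le d_\Gamma$, let $\hat\beta_j$ be a unit eigenvector of $\hat\Xi$ for its $j$th largest eigenvalue. Let $\beta_j$ be a nearest unit eigenvector of $\Xi$ for $\lambda_j$; for a simple eigenvalue this only fixes a sign. Put $\hat u_j=\langle\hat\beta_j,\phi(\cdot)\rangle$ and $u_j=\langle\beta_j,\phi(\cdot)\rangle$.

**Theorem 2.** *Assume (H1)–(H4), $\tau\to0$ and $\tau n^{2\kappa}\to\infty$. Then $|\hat u_j(X)-u_j(X)|=o_p(1)$. If the range of $\Xi$ lies in the span of finitely many $\psi_k$, then*
$$|\hat u_j(X)-u_j(X)|=O_p(n^{-\kappa}\tau^{-1/2}+\tau).$$

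The choice $\tau\asymp n^{-\kappa/2}$ gives the rate $n^{-\kappa/2}$ of Theorem 2 in [2]. The choice $\tau\asymp n^{-2\kappa/3}$ gives $n^{-2\kappa/3}$. Both theorems are proved in Appendix D.

## 4 Examples and a truncated estimator

This section concerns the role of (H4) and is not used in proving Theorems 1 and 2.

In both examples $\phi(x)=x$ and $X\sim N(0,1)$, so $\hat Z=Z=X$. The kernel is Lipschitz, of order $d$ and supported on $[-1,1]$, and $h$ and $s$ are as in (H1) and (H3). The functions $f(z)$, $f(z)S(y|z)$ and $f(z)\Lambda(y,t|z)$ will have bounded $d$th derivatives in $z$, uniformly in $y$. By Taylor's formula the biases in (H2) are then $O(h^d)=O(n^{-1/2})$. Also $\Delta$ will be independent of $(X,Y)$, with $E\{XI(Y<y)\}>0$ for $y>0$. Thus $\Gamma_J\ne0$ for any nontrivial slicing, and (H1)–(H3) hold.

**Example 1.** Let $T=(X-1)^2+\varepsilon_1$ and $C=(X-1)^2+\varepsilon_2$, with independent standard lognormal errors. Then $G$ is bounded below, and $Y<t_L$ confines $X$ to a compact set. So (H4) holds as well.

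**Example 2.** Given $X$, let $T$ and $C$ be independent exponential variables with rate $2+\tanh X$. All of (A1)–(A8) in [2] hold, since the centered kernel averages in (A2) and (A4) have variance $O(n^{-1}h^{-2})$.

Choose $z_n>0$ with $nhf(z_n)=1$. Since $hz_n\to0$, the points $(X_i-z_n)/h$ in $[-2,2]$ converge in law to a Poisson process of unit rate. Their marks $T_i,C_i$ become independent exponential variables of rate 3. Hence, with probability bounded away from zero, there are exactly two such points $i$ and $j$, both in $[-1,1]$, with
$$\hat e_{ij}\ne0,\qquad Y_i<Y_j<t,\qquad \Delta_i=0,\qquad \Delta_j=1.$$
On this event $\hat r_j=0$, so the weight of observation $i$ involves a division by zero. The printed assumptions alone therefore do not ensure that $\hat\Gamma$ is defined.

The usual remedy is truncation; as we recall, a floor on $\hat S$ is already used in [9]. Suppose $G\ge c_0>0$. Replace $\hat S_j$ by $\max(\hat S_j,c_0)$ and then $\hat\Lambda_i$ by $\max(\hat\Lambda_i,0)$, reading a quotient with zero denominator as $0$. No condition on $1/f$ is then needed.

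**Theorem 3.** *Assume (H1)–(H3), $G\ge c_0$, $\int|K_m|<\infty$ and $E\|\phi(X)\|^\gamma<\infty$ for some $\gamma\ge4$. For the truncated estimator, the conclusions of Lemma 3 and Theorems 1 and 2 hold with $\kappa$ replaced by*
$$\kappa_\gamma=\frac{\gamma-1}{\gamma+m+1}\left(b-\frac{m+1}{2d}\right)\in(0,1/4).$$

The proof is in Appendix E. The theorem covers Example 2, and $\kappa_\gamma>\kappa$ for large $\gamma$.

## 5 Conclusion

The convergence of RDSIR does not depend on cancellation among the errors of the censoring weights. It is enough to bound each error separately and apply one resolvent identity. This also weakens the condition on $\tau$ and improves the rate. We do not claim that the rate is optimal, and a limit distribution would require a finer analysis.

## 6 Appendix

The mean of $n$ independent copies of a square-integrable random element of a Hilbert space has mean squared error $O(1/n)$. Under (H4) we have $E\|\phi(X)\|^4<\infty$, so this applies to $\phi(X)^{\otimes2}$ as well as to $\phi(X)$ and the cell moments. Also, since $\|x\otimes y\|_{HS}=\|x\|\|y\|$, formula (1) is locally Lipschitz in $(\mu,p_\ell,\eta_\ell)$ wherever all $p_\ell>0$. Hence
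$$\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|_{HS}+\|\hat\Gamma_J-\Gamma_J\|_{HS}=O_p(n^{-1/2}).\tag{7}$$

### A. Proof of Lemma 1

Work conditionally on $X$; the conditional laws depend only on $Z$. Let $F$ be the distribution function of $T$ and $\bar F=1-F$. For $u<t$, independence gives
$$S(u|Z)=\bar F(u)P(C>u)\ge G,\qquad P(Y\in du,\ \Delta=1)=P(C\ge u)\,dF(u).$$
As $F$ is continuous, it gives no mass to the atoms of $C$. Therefore, for $y<t$,
$$\Lambda(y,t|Z)=\int_y^t\frac{dF}{\bar F}=\log\frac{\bar F(y)}{\bar F(t)}\in[0,\log(1/G)].$$
Given $\Delta=0$ and $Y=y<t$, the lifetime has law $F$ conditioned on $T>y$. So $T\ge t$ has probability $\bar F(t)/\bar F(y)=\exp\{-\Lambda(y,t|Z)\}$. In the other cases $I(T\ge t)=I(Y\ge t)$. ∎

### B. Proof of Lemma 2

(a) In the complexified space put $A=\Sigma-\mathrm i\sqrt\tau I$ and $\hat A=\hat\Sigma-\mathrm i\sqrt\tau I$. By the spectral theorem, $\|\hat A^{-1}\|\le\tau^{-1/2}$ and $\|A^{-1}\Sigma\|\le1$. Since $\Gamma=\Sigma\Xi$,
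$$\hat A^{-1}\hat\Gamma-A^{-1}\Gamma=\hat A^{-1}\big\{(\hat\Gamma-\Gamma)-(\hat\Sigma-\Sigma)A^{-1}\Sigma\,\Xi\big\}.\tag{8}$$
The real part of $(x-\mathrm i\sqrt\tau)^{-1}$ is $x/(x^2+\tau)$. So the left side equals $(\hat\Xi-\Xi_\tau)+\mathrm iU$, where $U$ is a real operator and
$$\Xi_\tau=(\Sigma^2+\tau I)^{-1}\Sigma^2\,\Xi.$$
Its squared Hilbert–Schmidt norm is $\|\hat\Xi-\Xi_\tau\|_{HS}^2+\|U\|_{HS}^2$. Thus (8) bounds $\|\hat\Xi-\Xi_\tau\|_{HS}$ by the first term in (a).

Next,
$$\Xi-\Xi_\tau=\sum_j\zeta_j\{\tau(\Sigma^2+\tau I)^{-1}\tilde\varphi_j\}\otimes\varphi_j.$$
The multiplier $\tau/(\nu_k^2+\tau)$ is at most $\tau/\nu_N^2$ for $k\le N$, and at most $1$ for all $k$. Hence $\|\Xi-\Xi_\tau\|_{HS}\le B_N(\tau)$.

(b) The operator $\Xi$ has rank $d_\Gamma$ and is symmetric and nonnegative for the inner product $\langle x,\Sigma y\rangle$. So it has $d_\Gamma$ positive eigenvalues, counted with multiplicity, and they are semisimple. The operator $\hat\Xi$ is a product of two nonnegative self-adjoint operators, so its eigenvalues are real.

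We use the following standard fact [7, Chapter IV, §3]. Fix a neighborhood of the spectrum of a bounded operator $\Xi$, and a circle in its resolvent set. If $\|\hat\Xi-\Xi\|$ is small, the spectrum of $\hat\Xi$ lies in that neighborhood and avoids the circle. The Riesz projections $P,\hat P$ for the circle then have equal rank, and $\|\hat P-P\|\le c'\|\hat\Xi-\Xi\|$.

Take small disjoint circles around the distinct positive eigenvalues of $\Xi$. The $j$th largest eigenvalue of $\hat\Xi$ lies inside the circle around $\lambda_j$. Its unit eigenvector satisfies $\hat\beta=\hat P\hat\beta$, so $\|\hat\beta-P\hat\beta\|\le c'\|\hat\Xi-\Xi\|$. The vector $P\hat\beta$ is in the eigenspace of $\lambda_j$, and normalizing it at most doubles the distance. ∎

### C. Proof of Lemma 3

Fix $t\in\{t_2,\dots,t_L\}$. Put $\rho_i=1+\|\phi_i\|$ and $\delta=n^{-b}h^{-m-1}$. By (H1),
$$n^{-1/4}h^{-m}=O(\delta),\qquad h^{-m}\delta=O(n^{-\kappa}).$$
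By (H4), $nP(V>\epsilon n^\kappa)\to0$ for every $\epsilon>0$, and $EV^4<\infty$. Therefore
$$\max_iV_i=o_p(n^\kappa),\qquad \frac1n\sum_iV_i^2=O_p(1).\tag{9}$$
We write $x\lesssim y$ if $x\le M_ny$ with probability tending to one, simultaneously for all the indices concerned, where $M_n=O_p(1)$ does not depend on those indices.

*Step 1: the preliminary directions.* By (H3), the vectors $\Sigma\beta_{Jk}$ span the range of $\Gamma_J$. So Lemma 2 applies to $\Gamma_J$, and its bias term is $B_{N_0}(s)=O(s)$. With (7) it gives
$$\|\hat\beta_{Jk}-\beta_{Jk}\|=O_p\{(ns)^{-1/2}+s\}=O_p(n^{-b}).$$
Since $K_m$ is Lipschitz and $\|\phi_j-\phi_i\|\le\rho_i\rho_j$,
$$|\hat e_{ij}-e_{ij}|\lesssim\delta\rho_i\rho_j.\tag{10}$$

*Step 2: the three kernel averages.* We have $S_j\ge G_j$ when $Y_j<t$. So $0\le a_{ij}\le1/G_j$ for each pair in (5), and $EG^{-4}\le EV^2<\infty$.

Given observation $i$, the terms $a_{ij}e_{ij}$ with $j\ne i$ are independent and identically distributed, with fourth moment $O(h^{-4m})$. Their average has fourth central moment $O(n^{-2}h^{-4m})$, with a nonrandom constant. By Markov's inequality and a union bound over $i$, all $n$ averages are within $O_p(n^{-1/4}h^{-m})$ of their conditional means.

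Including the term $j=i$ changes each average by $\lesssim h^{-m}/n$. By (10), replacing $e_{ij}$ by $\hat e_{ij}$ changes it by $\lesssim\delta\rho_i\,n^{-1}\sum_j\rho_j/G_j\lesssim\delta\rho_i$. With (H2), we obtain
$$\Big|\frac1n\sum_ja_{ij}\hat e_{ij}-\alpha_i\Big|\lesssim\delta\rho_i\qquad(Y_i<t).\tag{11}$$

*Step 3: the two quotients.* If $y>0$ and $|\hat y-y|\le y/2$, then
$$\Big|\frac{\hat x}{\hat y}-\frac xy\Big|\le\frac2y\Big(|\hat x-x|+\frac{|x|}y|\hat y-y|\Big).\tag{12}$$
Consider only indices whose observed time is below $t$. By (11) and (9), the relative errors of $\hat f_j$ and $\hat r_j$ are $\lesssim\delta\max_iV_i=o_p(1)$. So, with probability tending to one, all denominators are positive and (12) applies to them. For $\hat S_j^{-1}=\hat f_j/\hat r_j$ it gives
$$|\hat S_j^{-1}-S_j^{-1}|\lesssim\frac{\delta\rho_j}{f_jG_j^2}\le\delta V_j.$$
Using $|\hat e_{ij}|\le h^{-m}\sup|K_m|$ and the third case of (11), we get
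$$|\hat g_i-f_i\Lambda_i|\lesssim\delta\rho_i+h^{-m}\delta\,\frac1n\sum_jV_j\lesssim n^{-\kappa}\rho_i.$$
Now apply (12) to $\hat\Lambda_i=\hat g_i/\hat f_i$. Lemma 1 gives $1+\Lambda_i\le1/G_i$, so
$$|\hat\Lambda_i-\Lambda_i|\lesssim n^{-\kappa}\rho_i(1+\Lambda_i)/f_i\le n^{-\kappa}V_i.$$
By (9), all these $\hat\Lambda_i$ exceed $-1$ with probability tending to one. The function $\exp(-x)$ is Lipschitz on $[-1,\infty)$, and $\hat W_i(t)=W_i(t)$ when $Y_i\ge t$. Hence $|\hat W_i(t)-W_i(t)|\lesssim n^{-\kappa}V_i$ for all $i$.

*Step 4: averaging.* By the triangle inequality, $\rho_i\le V_i$ and (9),
$$\Big\|\frac1n\sum_i(1,\phi_i)\{\hat W_i(t)-W_i(t)\}\Big\|\le\frac1n\sum_i\rho_i|\hat W_i(t)-W_i(t)|=O_p(n^{-\kappa}).$$
By Lemma 1, the independent elements $(1,\phi_i)W_i(t)$ are square-integrable with mean $E\{(1,\phi(X))I(T\ge t)\}$. Their average is within $O_p(n^{-1/2})$ of this mean. At $t=0$ and $t=\infty$ the weights are exact. Taking differences as in (4) proves the lemma. ∎

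### D. Proof of Theorems 1 and 2

Lemma 3, (7) and the local Lipschitz property of (1) give $\|\hat\Gamma-\Gamma\|_{HS}=O_p(n^{-\kappa})$. With probability tending to one all $\hat p_\ell$ are positive, so $\hat\Gamma$ is nonnegative. Lemma 2(a) now gives (6) for $\tau\le1$.

For $\tau>1$, use in place of (8) the identity
$$\hat\Xi-\Xi_\tau=(\hat\Sigma^2+\tau I)^{-1}\{(\hat\Sigma\hat\Gamma-\Sigma\Gamma)-(\hat\Sigma^2-\Sigma^2)\Xi_\tau\}.$$
Its right side is $O_p(1/(\tau n^\kappa))$ because $\|\Xi_\tau\|_{HS}\le\|\Xi\|_{HS}$. Consistency follows from (6) by letting first $n$ and then $N$ grow.

For Theorem 2, use $|\hat u_j(X)-u_j(X)|\le\|\hat\beta_j-\beta_j\|\,\|\phi(X)\|$ and Lemma 2(b). Under the extra assumption, $B_N(\tau)=O(\tau)$ for some fixed $N$. ∎

### E. Proof of Theorem 3

Equation (7) and Steps 1 and 2 of Appendix C use (H4) only through $E\rho_1^4+EG^{-4}<\infty$. So (10) and (11) still hold.

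Put $\xi_j=\min(1,\delta\rho_j/f_j)$ and let $Y_j<t$. Either $|\hat f_j-f_j|\le f_j/2$, so that (12) applies with denominator $\hat f_j$, or (11) gives $1\lesssim\xi_j$. Truncation does not increase the errors of $\hat S_j$ and $\hat\Lambda_j$, and it keeps $\hat S_j^{-1}$ in $[0,1/c_0]$ and $\hat W_j(t)$ in $[0,1]$. In both cases, therefore, $|\hat S_j^{-1}-S_j^{-1}|\lesssim\xi_j$.

By (10) and (11), $|\hat g_i-f_i\Lambda_i|\lesssim\delta\rho_i+n^{-1}\sum_{j\ne i}|e_{ij}|\xi_j$ when $Y_i<t$. The same two cases then give
$$|\hat W_i(t)-W_i(t)|\lesssim\xi_i+\frac1n\sum_{j\ne i}\frac{|e_{ij}|}{f_i}\,\xi_j.$$
Since $E(|e_{ij}|/f_i\mid X_j)\le\int|K_m|$, the right side has expectation $O(E\xi_1)$.

If $\rho_1\le R$, then $Z_1\in[-R,R]^m$. Hence
$$E\xi_1\le R^{-\gamma}E\rho_1^\gamma+\delta R(2R)^m,$$
which is $O(\delta^{\gamma/(\gamma+m+1)})$ for $R=\delta^{-1/(\gamma+m+1)}$. As $|\hat W_i(t)-W_i(t)|\le1$, Hölder's and Markov's inequalities give
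$$\frac1n\sum_i\rho_i|\hat W_i(t)-W_i(t)|\le\Big(\frac1n\sum_i\rho_i^\gamma\Big)^{1/\gamma}\Big(\frac1n\sum_i|\hat W_i(t)-W_i(t)|\Big)^{1-1/\gamma}=O_p(n^{-\kappa_\gamma}).$$
The rest of Step 4 and Appendix D apply with $\kappa_\gamma$ in place of $\kappa$. ∎
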